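# Injective Updates Trap Importance-Weighted Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The β-SVGD method of Sun and Richtárik multiplies the velocity of Stein Variational Gradient Descent (SVGD) by the importance weight $(\pi/\rho)^\beta$. For $\beta\in(-1,0)$, its flow obeys a bound on the Stein Fisher information that does not involve the initial distribution. The discrete counterpart is known only under assumptions on the iterates. We construct a Gaussian example, in every dimension, on which these assumptions cannot hold. On this example, population limit β-SVGD never approaches the target, whatever the step-sizes, as long as its update maps are injective. SVGD solves the same example with polynomially many injective steps. In continuous time, we show that no weight in a broad class gives an initialization-free bound together with global classical solutions. Finally, we show that non-injective updates remove the obstruction. Multiplying each β-SVGD step by a random factor of mean one gives a descent lemma with no assumptions on the iterates, and recovers the initialization-free time bound.

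## 1 Introduction

Many problems in Bayesian inference require samples from a density $\pi\propto e^{-V}$ on $\mathbb R^d$. SVGD (Liu & Wang, 2016) transports an initial distribution $\rho_0$ along a kernelized gradient of the Kullback–Leibler divergence. Progress is measured by the Stein Fisher information $I(\rho)$, and the SVGD flow satisfies
$$\frac1T\int_0^T I(\rho_t)\,dt\le \frac DT,\qquad D:=D_{\rm KL}(\rho_0\mid\pi).\tag{1}$$

Sun & Richtárik (2022) proposed to multiply the velocity by $(\pi/\rho_t)^\beta$. For $b:=-\beta\in(0,1)$, their Theorem 1 replaces (1) by
$$\frac1T\int_0^T I(\rho_t)\,dt\le \frac1{b(1-b)T}.\tag{2}$$
Their Proposition 1 and Corollary 2 transfer (2) to discrete time, provided certain bounds on the weights and their gradients hold uniformly along the iterations. They argue that this is plausible, and leave the constants, and hence the complexity, undetermined.

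We ask how far this analysis can be taken. The weight accelerates mass that is far from the target and slows the mass in front of it. The fast mass must therefore overtake the slow mass. Neither a classical solution nor an injective update allows this, and the change of variables behind the standard descent lemmas for SVGD uses injectivity.

### 1.1 Summary of contributions

All results concern the population limit with exact weights, the setting of (2).

- **A lower bound for general weights.** For a broad class of weights $w(\rho/\pi)$, global classical solutions obey no initialization-free bound. If the kernel controls first moments, the factor $D$ in (1) is optimal up to a constant. From a distant Gaussian start, the β-SVGD flow has no global classical solution (Theorem 1).
- **Non-convergence of the algorithm.** On a Gaussian example, every injective run of β-SVGD has summable step-sizes and $I(\rho_n)\ge cd$ for all $n$ (Theorem 2). For general targets we prove an exponential lower bound in total variation (Proposition 1).
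- **An algorithm that attains the time bound.** A randomized update, whose conditional mean is the β-SVGD update, satisfies (2) up to an arbitrarily small loss, with an explicit constant step-size (Proposition 2 and Corollary 2).

### 1.2 Related works

Descent lemmas for population limit SVGD were proved by Liu (2017), Korba et al. (2020) and Salim et al. (2022). Liu et al. (2026) need no functional inequality and obtain an $O(D/N+D^2/N^2)$ bound after $N$ adaptive steps. Carrillo et al. (2024) and Chizat et al. (2026) give rates for the flow with special kernels. These results concern unweighted SVGD. We know of no published lower bound for β-SVGD.

Crossing characteristics are the classical cause of shocks (Dafermos, 2016). Nonlocal equations with nonlinear mobility are studied by Di Francesco et al. (2019) and Carrillo et al. (2022). Our discrete lower bound adapts the Cauchy–Kovalevskaya method (Nirenberg, 1972; Walter, 1985). The observation that analytic data can compensate for an unstable scheme appears in Hayakawa (1988) and Iso (2011), following Dahlquist.

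Our randomized update is a particle form of the transport-collapse scheme of Brenier (1984); see Mitrović & Novak (2018) for space-dependent fluxes. Its auxiliary variable is that of slice sampling (Neal, 2003). Our contribution there is the non-asymptotic descent lemma.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbb B(x,s)$ for an open ball and $\phi_\#\rho$ for a push-forward. Probability measures other than $\pi$ are assumed to have finite second moment. We identify measures with their densities and set $r=\rho/\pi$. Throughout, $b=-\beta\in(0,1)$, and
$$H(\rho):=\int r^{1-b}\,d\pi\in[0,1].$$
The Rényi divergence of order $1-b$ equals $-b^{-1}\log H$.

### 2.2 Background on SVGD

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H_0$, and let $\mathcal H=\mathcal H_0^d$. The following two standard assumptions are in force throughout.

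**Assumption 1.** $V\in C^2$ and $\|\nabla^2V\|\le L$.

**Assumption 2.** The map $x\mapsto k(x,\cdot)\in\mathcal H_0$ is $C^1$, with $\|k(x,\cdot)\|_{\mathcal H_0}\le B$ and $\|\nabla_xk(x,\cdot)\|_{\mathcal H}\le B$.

The kernelized gradient, the Stein Fisher information and the Stein operator are
$$g_\rho:=\int\big[k(\cdot,y)\nabla V(y)-\nabla_yk(\cdot,y)\big]d\rho(y),\qquad I(\rho):=\|g_\rho\|_{\mathcal H}^2,\qquad \mathcal Ah:=\operatorname{div}h-\nabla V\cdot h.$$
For $h\in\mathcal H$, the reproducing property gives
$$\max\{|h|,\|\nabla h\|_F,|\operatorname{div}h|\}\le B\|h\|_{\mathcal H},\qquad \langle g_\rho,h\rangle_{\mathcal H}=-\int\mathcal Ah\,d\rho.\tag{3}$$
In particular,
$$I(\rho)=-\int\mathcal Ag_\rho\,d\rho,\qquad \sqrt{I(\rho)}\le B\Big(1+\int|\nabla V|\,d\rho\Big).\tag{4}$$

## 3 A lower bound in continuous time

The proofs for Sections 3–5 are in Appendix B.

**Definition 1 (Weighted flow).** A positive $w\in C^1((0,\infty))$ is *admissible* if
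$$\omega(\eta):=\sup_{0<\xi\le\eta}\big(w(\xi)+\xi|w'(\xi)|\big)<\infty\quad\text{for all }\eta>0.$$
A *classical solution* on $[0,T)$ is a positive $\rho\in C^1([0,T)\times\mathbb R^d)$, consisting of probability densities with locally bounded second moments, such that
$$\partial_t\rho_t=\operatorname{div}\big(\rho_t\,w(r_t)\,g_{\rho_t}\big).\tag{5}$$

SVGD has $w=1$, and β-SVGD has $w(\xi)=\xi^b$. Weights that never slow a particle, such as $1+\xi^b$, are also admissible.

**Theorem 1.** Suppose that $I(\mu_n)\to0$ implies $\mu_n\to\pi$ weakly. Fix $\sigma>0$ and let $\rho_0=\mathcal N(a,\sigma^2\mathrm I_d)$. There is $c=c(\pi,k,\sigma)>0$ such that the following hold when $|a|\ge1/c$.

(a) For every admissible $w$, every classical solution on $[0,\infty)$ satisfies
$$\int_0^\infty I(\rho_t)\,dt\ge\frac{c\,|a|}{\omega(e^{-c|a|^2})}.$$

(b) Suppose also that $\sqrt{I(\mu)}\ge c_1\int|x|\,d\mu-c_2$ for all $\mu$, with $c_1>0$. Then $|a|$ in the numerator can be replaced by $D$.

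(c) Let $w(\xi)=\xi^b$, and let $|a|$ be large enough, depending also on $b$. Then every classical solution on $[0,T)$ has $I(\rho_t)\ge c$ for all $t<T$, and $T\le1/(cb(1-b))$.

The hypothesis of the theorem holds for Gaussian targets and inverse multiquadric kernels $k_0(x,y)=(1+|x-y|^2/\ell^2)^{-1/2}$ (Gorham & Mackey, 2017, Theorem 8). For the standard Gaussian target, (b) applies to $k_0(x,y)+1+h(x)\cdot h(y)$ with $h(x)=x/\sqrt{1+|x|^2}$. This follows from (3), since $-\mathcal Ah\ge|x|-1-d$. Kernels of this type come from Kanagawa et al. (2022).

Rescaling $w$ only rescales time, so one may normalize $\omega(1)=1$. Part (b) then matches (1). Part (c) is consistent with (2), but shows that a classical solution ends before (2) can force $I$ below a fixed constant.

## 4 Lower bounds for the β-SVGD algorithm

**Definition 2 (Injective run).** A *run* of β-SVGD is a finite or infinite sequence of densities $\rho_{n+1}=(\phi_n)_\#\rho_n$, where
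$$\phi_n(x)=x-\gamma_n\big(r_n(x)^b\wedge M_n\big)g_{\rho_n}(x),\qquad\gamma_n>0,\quad M_n\in[1,\infty].\tag{6}$$
The run is *injective* if each $\phi_n$ is one-to-one on a Borel set of full $\rho_n$-measure.

The parameters may depend on the trajectory in any way, and the densities need no regularity. The condition $M_n\ge1$ says that only large weights are truncated.

### 4.1 A Gaussian example

Let
$$\pi=\mathcal N(0,\mathrm I_d),\qquad\rho_0=\mathcal N(a,\tfrac12\mathrm I_d),\qquad R:=|a|,\tag{7}$$
and take one of the following:

1. $k(x,y)=(1+|x-y|^2/d)^{-1/2}$, with any $d\ge1$ and $R\ge2\sqrt d$;
2. $k(x,y)=e^{-|x-y|^2/d}$, with $R=2\sqrt d$.

The second kernel is the one in the experiments of Sun & Richtárik (2022). Both satisfy Assumption 2 with $B=\sqrt2$, and in both cases $D\le R^2$. Let $\kappa$ be the value of the kernel at distance $4R$. Then $\kappa^2R^2\ge d/17$ in the first case, and $\kappa=e^{-64}$ in the second.

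**Theorem 2 (Main result).** For every $b\in(0,1)$ there is $R_0(b)$, independent of $d$, with the following property. If $R\ge R_0(b)$, then every iterate of every injective run satisfies
$$\sum_{j<n}\gamma_j\le\frac{100}\kappa,\qquad I(\rho_n)\ge\frac{\kappa^2R^2}{25},\qquad \rho_n\Big(\mathbb B\big(2a,\tfrac74R+1\big)\Big)\ge1-e^{-R^2/6}.$$
The last two bounds also hold for every mixture of the iterates.

This ball lies in a half-space at distance $R/4-1$ from the origin, so its $\pi$-measure is exponentially small. By contrast, the averaged iterate of SVGD reaches $I\le\varepsilon\le1$ on this example after $O(R^2/\varepsilon)$ injective steps (Liu et al., 2026, Theorem 2).

The mechanism is as follows. The ratio $r_0$ is exponentially small outside $\mathbb B(2a,\frac74R)$, so the particles there barely move. An injective map cannot send other particles to the positions they occupy. The difficulty is to show that their weights stay small: each weight depends on the Jacobians of the earlier maps, so each iteration loses a derivative. We control this loss by analyticity.

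The descent lemma of Sun & Richtárik (2022, Proposition 1) requires, among other conditions,
$$\gamma_n\le\big[6(C_n+M_n)B\sqrt{I(\rho_n)}\,\big]^{-1},\tag{8}$$
where $C_n$ is a Lipschitz bound for $r_n^b\wedge M_n$. By (3), this makes $\phi_n-\mathrm{id}$ a $\frac16$-Lipschitz map, so $\phi_n$ is injective.

**Corollary 1.** In the setting of Theorem 2, no run obeying (8) reaches $I(\rho_n)<\kappa^2R^2/25$. No infinite run obeying (8) has step-sizes bounded away from zero. Hence the uniform bounds assumed in Corollary 2 of Sun & Richtárik (2022) fail, with any truncation levels $M_n\geq1$.

**Remark 1.** Infinite injective runs exist. Suppose $\log(r_n/r_0)$ is a Schwartz function. Then so is $r_n^bg_{\rho_n}$, because $g_{\rho_n}$ has bounded derivatives of all orders. For $M_n\ge\sup r_n^b$ and small $\gamma_n$, the map $\phi_n$ is a smooth diffeomorphism, and $\log(r_{n+1}/r_0)$ is again a Schwartz function.

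### 4.2 General targets

An exponential lower bound holds without analyticity. For $\eta\in(0,1]$, set
$$\mathcal C_\eta(\rho):=\int(1-r/\eta)_+\,d\pi=\sup_A\big[\pi(A)-\rho(A)/\eta\big]\le\mathrm{TV}(\rho,\pi).$$

**Proposition 1.** Consider a run in which each $\phi_n$ is injective on $\mathbb R^d$ and each $r_n\wedge1$ is continuous. Then
$$\mathrm{TV}(\rho_N,\pi)\ge\mathcal C_\eta(\rho_0)-\sqrt{L+4}\;\eta^b\sum_{n<N}\gamma_nB\sqrt{I(\rho_n)}.$$

For example, suppose $r_0\le e^{-\ell}\le1/10$ on a set of $\pi$-measure $0.9$. Suppose also that $\gamma_nB\sqrt{I(\rho_n)}\le1$, which is weaker than (8). Taking $\eta=10e^{-\ell}$ shows that $\mathrm{TV}(\rho_N,\pi)\le\frac12$ requires
$$N\ge \frac{e^{b\ell}}{33\sqrt{L+4}}.$$

## 5 The randomized β-SVGD algorithm

Fix $M\in[1,\infty)$, and let $w(\xi)=\xi^b\wedge M$ and $F(\xi)=\xi w(\xi)$. Thus $F'(\xi)=(1+b)\xi^b$ if $\xi^b<M$, and we take $F'(\xi)=M$ otherwise.

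> **Algorithm 1: Randomized β-SVGD (population limit)**
>
> **Input:** $x_0\sim\rho_0$, step-size $\gamma$, truncation level $M$.
>
> **For** $n=0,1,\dots$, let $\rho_n$ be the law of $x_n$. Draw $U_n$ uniformly from $(0,1)$, independently of the past, and set
> $$x_{n+1}=x_n-\gamma\,F'\big(U_n\,r_n(x_n)\big)\,g_{\rho_n}(x_n).$$

Since $\int_0^1F'(u\xi)\,du=w(\xi)$, the conditional mean of this update is exactly (6). Where the truncation is inactive, the algorithm multiplies the β-SVGD step by $(1+b)U_n^b$. Particles can now overtake one another.

### 5.1 Non-asymptotic analysis

We need one more derivative of the kernel. Both kernels of Section 4.1 satisfy the following assumption with $B=\sqrt2$.

**Assumption 3.** $\|\nabla_xk(x,\cdot)-\nabla_xk(x',\cdot)\|_{\mathcal H}\le3B|x-x'|$.

Define $f$ by $f''=1/F$ and $f(1)=f'(1)=0$, and put $\mathcal F(\rho)=\int f(r)\,d\pi$. Since $f''(\xi)=\max\{\xi^{-1-b},(M\xi)^{-1}\}$, comparison of second derivatives gives
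$$\frac{D_{\rm KL}(\rho\mid\pi)}M\le\mathcal F(\rho)\le\frac{1-H(\rho)}{b(1-b)}+\frac{D_{\rm KL}(\rho\mid\pi)}M.\tag{9}$$

**Proposition 2 (Descent lemma).** Let Assumptions 1–3 hold and let $\mathcal F(\rho_n)<\infty$. Put $Q_n=33+10L+5\int|\nabla V|^2d\rho_n$. If $\gamma MB^2Q_n\le1$, then
$$\mathcal F(\rho_{n+1})\le\mathcal F(\rho_n)-\gamma\big(1-\gamma MB^2Q_n\big)I(\rho_n).$$

**Corollary 2.** Let Assumptions 1–3 hold, and let $D<\infty$ and $\theta\in(0,1)$. Set $\Delta=\frac1{b(1-b)}+\frac DM$ and choose
$$\gamma\le\frac\theta{MB^2\big(33+20L(d+M\Delta)\big)}.$$
Then for every $N\ge1$, with $T=\gamma N$,
$$\frac1N\sum_{n<N}I(\rho_n)\le\frac1{(1-\theta)T}\Big(\frac1{b(1-b)}+\frac DM\Big).$$

For $b=\theta=\frac12$ and $M=\max\{1,D\}$, the right side is at most $10/T$. As $M\to\infty$ and $\theta\to0$, it tends to the bound in (2).

**Remark 2.** For fixed $b$ and $M$, Algorithm 1 solves the example of Theorem 2 in $O(R^4/\varepsilon)$ iterations. The step-size depends on $D$, so only the time $T$ is initialization-free. We do not claim fewer iterations than SVGD.

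**Remark 3.** Proposition 2 is false for the deterministic update (6), however small the step-size. See Proposition 3 in Appendix C.

## 6 Conclusion

From a distant start, the acceleration in (2) requires mass to overtake other mass. Classical solutions cannot do this, and injective runs of β-SVGD can remain trapped forever. A random factor of mean one permits overtaking and restores the time bound. We have not determined whether deterministic non-injective runs converge. Our results also do not cover finitely many particles with estimated weights.

## Appendix A. Calculus

The three facts below are known, and we prove them in the form we need. The first uses the sub-Gaussianity of the score, due to Negrea (see Altschuler & Chewi, 2024).

**Lemma 1.** $\int|\nabla V|^2d\rho\le4L\,D_{\rm KL}(\rho\mid\pi)+2Ld$. This includes $\rho=\pi$.

*Proof.* Smoothness gives $e^{-V(x)+v\cdot\nabla V(x)}\le e^{-V(x-v)+L|v|^2/2}$. Hence $\int e^{v\cdot\nabla V}d\pi\le e^{L|v|^2/2}$. Averaging over $v\sim\mathcal N(0,\mathrm I_d/(2L))$ gives $\int e^{|\nabla V|^2/(4L)}d\pi\le2^{d/2}$. Apply the Donsker–Varadhan inequality. ∎

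**Lemma 2.** Let $h\in\mathcal H$ with $B\|h\|_{\mathcal H}\le\tau\le\frac12$. Then $\psi=\mathrm{id}-h$ is a $C^1$ diffeomorphism, and $J=d(\psi_\#\pi)/d\pi$ satisfies
$$|\log J(\psi(z))-\mathcal Ah(z)|\le(1+L/2)\tau^2,\qquad\mathrm{TV}(\psi_\#\pi,\pi)\le\tfrac12\sqrt{L+2}\,\tau.$$

*Proof.* By (3), $h$ is a contraction, so $\psi$ is a diffeomorphism. We have
$$\log J(\psi(z))=V(z-h(z))-V(z)-\log\det(\mathrm I_d-\nabla h(z)).$$
The first bound follows from Taylor's formula and
$$|\log\det(\mathrm I_d-A)+\operatorname{tr}A|\le\sum_{j\ge2}\|A\|_F^j/j\le\|A\|_F^2\qquad(\|A\|_F\le\tfrac12).$$
Since $\int\mathcal Ah\,d\pi=0$, it gives $D_{\rm KL}(\psi_\#\pi\mid\pi)\le(1+L/2)\tau^2$. Apply Pinsker's inequality. ∎

With $F(\xi)=\xi w(\xi)$ and $g=g_{\rho_t}$, equation (5) reads
$$\partial_tr=F'(r)\,g\cdot\nabla r+F(r)\,\mathcal Ag.\tag{10}$$
Along a classical solution, $t\mapsto g_{\rho_t}\in\mathcal H$ is continuous, by Scheffé's lemma and the moment bound.

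**Lemma 3** (Sun & Richtárik, 2022). Classical solutions with $w(\xi)=\xi^b$ satisfy (2).

*Proof.* By (10),
$$\partial_t(\pi r^{1-b})=(1-b^2)\operatorname{div}(\rho g)-b(1-b)\rho\,\mathcal Ag.$$
Both $\rho g$ and $\rho\,\mathcal Ag$ are integrable, locally uniformly in time. Integrate against cutoffs tending to $1$ and use (4). This gives $H(\rho_t)-H(\rho_0)=b(1-b)\int_0^tI(\rho_s)\,ds$, and $0\le H\le1$. ∎

## Appendix B. Missing proofs

### Proof of Theorem 1

Let $s=c_0|a|$ with $c_0\le\frac18$, and let $G=1+\max_{|x|\le2s}|\nabla V(x)|$. For $|x|\le2s$, Assumption 1 gives
$$\log r_0(x)+Gs\le-\frac{9|a|^2}{32\sigma^2}+C(1+s^2),\qquad C=C(\pi,\sigma).$$
Fix $c_0$ small. Then for all large $|a|$,
$$e^{Gs}\max_{|x|\le2s}r_0(x)<\eta:=e^{-|a|^2/(8\sigma^2)}.\tag{11}$$

Put $\lambda(t)=\omega(\eta)B\int_0^t\sqrt{I(\rho_u)}\,du$. We claim that $r_t(x)<\eta$ whenever $\lambda(t)\le s$ and $|x|+\lambda(t)\le2s$.

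Otherwise, by compactness, there is a first time $t_0>0$ at which $r$ takes the value $\eta$ in this region. Up to time $t_0$ we have $r\le\eta$ in the region. Take $x$ with $|x|+\lambda(t_0)<2s$. By Peano's theorem, solve $\dot x=-F'(r)g$ backward from $(t_0,x)$.

Inside the region, $|\dot x|\le\dot\lambda$ by (3). So $|x(t)|+\lambda(t)$ does not increase as $t$ decreases, and the curve stays in the region down to $t=0$. Along the curve, (10) gives
$$\frac d{dt}\log r=w(r)\mathcal Ag\le G\dot\lambda.$$
Thus $r_{t_0}(x)$ is at most the left side of (11). By continuity the same holds when $|x|+\lambda(t_0)=2s$. This contradicts the choice of $t_0$ and proves the claim.

As long as $\lambda(t)\le s$, we therefore have $\rho_t\le\eta\pi$ on $\mathbb B(0,s)$. We may assume $s\ge1$ and $\eta\le\frac12$. By the hypothesis and the portmanteau theorem, there is $\iota=\iota(\pi,k)>0$ such that
$$\mu(\mathbb B(0,1))\le\tfrac12\pi(\mathbb B(0,1))\quad\Longrightarrow\quad\sqrt{I(\mu)}\ge\iota.$$
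Hence $\sqrt{I(\rho_t)}\ge\iota$ while $\lambda(t)\le s$. If $\lambda(t_1)=s$, then
$$\int_0^{t_1}I(\rho_t)\,dt\ge\frac{\iota s}{B\,\omega(\eta)}.\tag{12}$$
For a global solution such a $t_1$ exists, because $\dot\lambda$ is bounded below until then. This proves (a).

In (b), at least half of the mass lies outside $\mathbb B(0,s)$. So $\iota$ can be replaced by $c_1s/2-c_2$ in (12). It remains to note that $D\le C(1+|a|^2)$.

In (c), $\omega(\eta)=(1+b)\eta^b$, so (12) contradicts Lemma 3 for large $|a|$. Thus $\lambda<s$ and $I\ge\iota^2$ on all of $[0,T)$. Lemma 3 then bounds $T$. ∎

### Proof of Theorem 2

By rotation, take $a=Re_1$. Write $g_j=g_{\rho_j}$, $I_j=I(\rho_j)$ and $X_j=\phi_{j-1}\circ\dots\circ\phi_0$, with $X_0=\mathrm{id}$. Every lower bound imposed on $R$ below depends only on $b$. On $\mathbb C^d$, the product $z\cdot y=\sum_iz_iy_i$ is bilinear and $|\cdot|$ is the Hermitian norm. We have $r_0=e^q$, where
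$$q(z)=\tfrac d2\log2+R^2-\tfrac12(z-2a)\cdot(z-2a).$$

**Step 1: the fields $g_j$ are analytic.** Both kernels have the form $\mathbb E\,e^{-s|x-y|^2/d}$, where $s\sim\mathrm{Gamma}(\frac12,1)$ or $s=1$. Hence $k(x,y)=\int e^{iv\cdot(x-y)}d\nu(v)$, where $\nu$ is the corresponding mixture of the laws $\mathcal N(0,\frac{2s}d\mathrm I_d)$. Put
$$\hat g_j(v)=\int(y+iv)e^{-iv\cdot y}d\rho_j(y).$$
Then $g_j(x)=\int e^{iv\cdot x}\hat g_j\,d\nu$, and (4) gives $I_j=\int|\hat g_j|^2d\nu$. By Cauchy–Schwarz, $g_j$ extends holomorphically to $|\operatorname{Im}z|<\frac14$, with
$$|g_j(z)|^2\le I_j\,\mathbb E\,e^{4s|\operatorname{Im}z|^2/d}\le I_j\,\mathbb E\,e^{s/4}\le4I_j.\tag{13}$$

**Step 2: the trap.** Let $\varrho\ge\frac74R$ and $E=\mathbb R^d\setminus\mathbb B(2a,\varrho)$. Suppose that
$$2e^{-b\varrho^2/10}\sum_{j<n}\gamma_j\sqrt{I_j}\le10^{-4}.\tag{14}$$
We claim that for all $j\le n$ and almost every $x$,
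$$x\in E\ \Rightarrow\ |X_j(x)-x|\le1,\qquad x\notin E\ \Rightarrow\ X_j(x)\in\mathbb B(2a,\varrho+1).\tag{15}$$

Let $\mathcal U_s=\{z\in\mathbb C^d:\operatorname{dist}(z,E)<s\}$. For $z\in\mathcal U_{1/8}$, $y\in\mathbb C^d$ with $|y|<\frac18$, and $P\in\mathbb C^{d\times d}$ with $\|P\|<\frac18$, define
$$\Theta(z,y,P)=q(z)+z\cdot y+\tfrac12y\cdot y-\operatorname{tr}\log(\mathrm I_d+P),\qquad\Psi_j=-\gamma_je^{b\Theta}g_j(z+y).$$
Put $p=|\operatorname{Re}z-2a|\ge\varrho-\frac18$. We use $d\le R^2/4$, $|\operatorname{tr}\log(\mathrm I_d+P)|\le d/7$ and $R\le\frac47(p+\frac18)$. For large $R$, they give
$$\operatorname{Re}\Theta\le1.13R^2-\tfrac12p^2+p\le-\tfrac18p^2\le-\tfrac1{10}\varrho^2.\tag{16}$$

By (13), (14) and (16), Lemma 4 of Appendix C applies. The recursion
$$Y_0=0,\qquad Y_{j+1}(z)=Y_j(z)+\Psi_j(z,Y_j(z),\nabla Y_j(z))$$
defines holomorphic maps on $\mathcal U_{1/32}$, with $|Y_j|\le10^{-4}$ and $\|\nabla Y_j\|\le\frac1{16}$ for $j\le n$. They are real at real points.

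Let $\tilde X_j=\mathrm{id}+Y_j$ on $E$. Two points with the same image are within $2\cdot10^{-4}$ of each other. The segment joining them lies in $\mathcal U_{1/32}$, so the derivative bound forces them to coincide. Thus $\tilde X_j$ is injective. If $|y-2a|\ge\varrho+1$, then $x\mapsto y-Y_j(x)$ is a contraction of the closed unit ball around $y$, which lies in $E$. Therefore
$$\tilde X_j(E)\supset\mathbb R^d\setminus\mathbb B(2a,\varrho+1).\tag{17}$$

We now show by induction that $X_j=\tilde X_j$ almost everywhere on $E$. This holds for $j=0$; assume it for $j$. The run is injective and $\rho_0>0$. So there is a Borel set $\Gamma$ of full Lebesgue measure on which $X_j$ is injective, with $X_j=\tilde X_j$ on $\Gamma\cap E$.

For a Borel set $A\subset E$, the set $\tilde X_j(A\setminus\Gamma)$ is Lebesgue-null. Since $\rho_j$ has a density,
$$\rho_j(\tilde X_j(A))=\rho_j(X_j(A\cap\Gamma))=\rho_0(A).\tag{18}$$
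The last equality is where injectivity of the run is used. It follows that $\rho_j(\tilde X_j)\det\nabla\tilde X_j=\rho_0$ almost everywhere on $E$. Dividing by $\pi(\tilde X_j)$, we get
$$r_j(X_j(x))=e^{\Theta(x,Y_j(x),\nabla Y_j(x))}<1.$$
The truncation is therefore inactive at these points. If $j<n$, (6) gives $X_{j+1}=\tilde X_{j+1}$ almost everywhere on $E$, which completes the induction.

The first part of (15) follows. By (18) with $A=E$, almost no point outside $E$ is sent into $\tilde X_j(E)$. With (17), this gives the second part.

**Step 3: the trapped mass keeps moving.** Let $\varrho_0=\frac74R$, $K=\mathbb B(2a,\varrho_0)$ and $K^+=\mathbb B(2a,\varrho_0+1)$. Outside $K$ we have $|x-a|\ge\frac34R$. Since $\int e^{|x-a|^2/2}d\rho_0=2^{d/2}$,
$$\rho_0(K^c)\le2^{d/2}e^{-9R^2/32}\le e^{-R^2/6}.\tag{19}$$

Suppose (15) holds at index $j$ with $\varrho=\varrho_0$. For $x,y\in K^+$ and large $R$,
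$$y_1\ge R/4-1,\qquad|x-y|\le4R,\qquad k(x,y)\ge\kappa,\qquad|\nabla_yk(x,y)|\le k(x,y).$$
For the last bound, $|\nabla_yk|/k$ is at most $1/(2\sqrt d)$ for the first kernel, and at most $8R/d=32/R$ for the second.

In the integral defining $g_j$, split the mass according to whether it started in $K$. A point $x_0\notin K$ contributes at most $|x_0|+3$ in absolute value. By (19) and Cauchy–Schwarz, the first component of $g_j$ satisfies
$$g_{j,1}(x)\ge\kappa(R/4-2)\rho_0(K)-CRe^{-R^2/12}\ge\kappa R/5\qquad(x\in K^+).\tag{20}$$
Here $C$ is absolute, and we used that $\kappa R$ is bounded below by an absolute constant. Since $k(x,x)=1$, we have $|g_j|\le\sqrt{I_j}$. Combining (20), (4) and (15) gives
$$\kappa R/5\le\sqrt{I_j}\le6R.\tag{21}$$
Finally, $\rho_j(r_j<\frac12)\le\frac12$ and $M_j\ge1$. Hence
$$\int_K\big(r_j^b\wedge M_j\big)(X_j(x))\,d\rho_0(x)\ge\tfrac12\big(\tfrac12-\rho_0(K^c)\big)\ge\tfrac15.\tag{22}$$

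**Step 4: the step-sizes are summable.** Let $T_n=\sum_{j<n}\gamma_j$ and $T_*=100/\kappa$. Since $T_*\le CR$, we may take $R$ so large that
$$12RT_*e^{-b\varrho_0^2/10}\le10^{-4},\qquad b\varrho_0^2/10\ge\tfrac12.\tag{23}$$
We prove by induction that $T_n\le T_*$ and that $\sqrt{I_j}\le6R$ for $j<n$. This is trivial for $n=0$.

If it holds for $n$, then (14) holds with $\varrho=\varrho_0$. So (15) and (20)–(22) hold for every $j\le n$. Suppose the run has a further step and $T_{n+1}=uT_*$ with $u>1$. By (20) and (22),
$$\int_K\big(x-X_{n+1}(x)\big)_1\,d\rho_0(x)\ge\frac{\kappa R}{25}T_{n+1}=4uR.\tag{24}$$

On the other hand, $u\mapsto ue^{-bu^2\varrho_0^2/10}$ decreases on $[1,\infty)$. By (23), condition (14) therefore holds for $n+1$ with $\varrho=u\varrho_0$. Then (15) gives
$$|x-X_{n+1}(x)|\le(1+u)\varrho_0+1<4uR\quad\text{for almost every }x\in K.$$
This contradicts (24) and completes the induction.

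The three bounds of the theorem now follow from $T_n\le T_*$, (21), and (15) with (19). The assertion about mixtures holds because (20) and the mass bound are linear in $\rho_j$. ∎

### Proof of Proposition 1

Fix $n$, and write $g=g_{\rho_n}$ and $\tau=\eta^b\gamma_nB\sqrt{I(\rho_n)}$. It suffices to show that
$$\mathcal C_\eta(\rho_{n+1})\ge\mathcal C_\eta(\rho_n)-\sqrt{L+4}\,\tau.$$
This is trivial if $\tau>\frac12$. Otherwise, the maps $\psi_\theta=\mathrm{id}-\theta\gamma_ng$ are diffeomorphisms for $0\le\theta\le\eta^b$. Let $\Omega=\{r_n<\eta\}$ and $A=\psi_{\eta^b}(\Omega)$.

Take $y\in A$ and put $x_\theta=\psi_\theta^{-1}(y)$. The continuous function
$$\theta\mapsto(r_n(x_\theta)\wedge1)^b-\theta$$
is nonnegative at $0$ and negative at $\eta^b$. At one of its zeros, $x_\theta\in\Omega$ and $\phi_n(x_\theta)=\psi_\theta(x_\theta)=y$. Injectivity now gives $\phi_n^{-1}(A)\subset\Omega$, so $\rho_{n+1}(A)\le\rho_n(\Omega)$.

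By Lemma 2, $\pi(A)\ge\pi(\Omega)-\sqrt{L+4}\,\tau$. Since $\mathcal C_\eta(\rho_n)=\pi(\Omega)-\rho_n(\Omega)/\eta$, testing $\mathcal C_\eta(\rho_{n+1})$ on $A$ proves the claim. ∎

### Proof of Proposition 2

Drop the index $n$, and let $\rho^+=r^+\pi$ be the next iterate. Put
$$g=g_\rho,\qquad G=B\sqrt{I(\rho)},\qquad t_\xi=\gamma F'(\xi),\qquad\psi_\xi=\mathrm{id}-t_\xi g.$$
We have $F'\le2w\le2M$. By (4),
$$2\gamma MG\le\gamma MB^2\Big(3+\int|\nabla V|^2d\rho\Big)\le\tfrac15.$$
So Lemma 2 applies to each $\psi_\xi$. Let $J_\xi=d((\psi_\xi)_\#\pi)/d\pi$.

**Step 1: rearrangement.** The pair $(x,\xi)=(x_n,U_nr(x_n))$ has law $\mathbf 1_{\{0<\xi<r(x)\}}\,d\xi\,d\pi(x)$. Therefore
$$r^+(y)=\int_{S_y}J_\xi(y)\,d\xi,\qquad S_y=\{\xi>0:\xi<r(\psi_\xi^{-1}(y))\}.$$
For fixed $y$, the map
$$\xi\mapsto\Xi(y,\xi):=\int_0^\xi J_\zeta(y)\,d\zeta$$
is an increasing bi-Lipschitz bijection of $(0,\infty)$. It sends $S_y$ to a set of length $r^+(y)$. Among sets of a given length, the increasing function $f'$ has its smallest integral on an initial interval. Hence
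$$f(r^+(y))-f(0)\le\int_{S_y}f'(\Xi(y,\xi))\,J_\xi(y)\,d\xi.$$

The negative part of the integrand has integral at most $f(0)=1/(1-b)$. We may thus integrate against $\pi$, exchange the integrals and substitute $y=\psi_\xi(x)$. Subtracting $\mathcal F(\rho)-f(0)=\int\!\int_0^{r(x)}f'(\xi)\,d\xi\,d\pi(x)$ gives
$$\mathcal F(\rho^+)-\mathcal F(\rho)\le\int\!\!\int_0^{r(x)}\big[f'(\Xi(\psi_\xi(x),\xi))-f'(\xi)\big]d\xi\,d\pi(x).\tag{25}$$

**Step 2: a pointwise estimate.** Fix $(x,\xi)$, and let $y=\psi_\xi(x)$, $p=|\nabla V(x)|$ and $\tau=2\gamma w(\xi)G$. For $\zeta\le\xi$ we have $t_\zeta G\le\tau$. So $z=\psi_\zeta^{-1}(y)$ satisfies $|z-x|\le2\tau$. Assumptions 1–3 give
$$|\mathcal Ag(z)-\mathcal Ag(x)|\le G(3+L+p)|z-x|.$$
By Lemma 2,
$$\log J_\zeta(y)\le t_\zeta\,\mathcal Ag(x)+(7+\tfrac52L+2p)\tau^2.$$

Let $\zeta$ be uniform on $(0,\xi)$. Then $t_\zeta\mathcal Ag(x)$ has mean $\gamma w(\xi)\mathcal Ag(x)$ and lies in an interval of length $\tau(1+p)$. Hoeffding's lemma gives
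$$\begin{aligned}\log\frac{\Xi(y,\xi)}\xi&\le\gamma w(\xi)\mathcal Ag(x)+\Big(7+\tfrac52L+2p+\tfrac18(1+p)^2\Big)\tau^2\\&\le\gamma w(\xi)\mathcal Ag(x)+\gamma^2w(\xi)^2G^2(33+10L+5p^2).\end{aligned}$$

The function $u\mapsto f'(e^u)$ has the non-increasing derivative $1/w(e^u)$, so it is concave. Therefore
$$f'(\Xi)-f'(\xi)\le\frac{\log(\Xi/\xi)}{w(\xi)}\le\gamma\,\mathcal Ag(x)+\gamma^2MG^2(33+10L+5p^2).$$
Insert this into (25) and use $\int\mathcal Ag\,d\rho=-I(\rho)$. ∎

### Proof of Corollary 2

By (9), $\mathcal F(\rho_0)\le\Delta$. If $\mathcal F(\rho_n)\le\Delta$, then (9) and Lemma 1 give $Q_n\le33+20L(d+M\Delta)$. Proposition 2 then yields
$$\mathcal F(\rho_{n+1})\le\mathcal F(\rho_n)-(1-\theta)\gamma I(\rho_n).$$
By induction this holds for all $n$. Sum over $n<N$ and use $\mathcal F\ge0$. ∎

## Appendix C. Miscellaneous

The next lemma is a discrete Cauchy–Kovalevskaya estimate. Its constants do not depend on the dimension or the number of steps.

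**Lemma 4.** Let $E\subset\mathbb R^d$ be nonempty and let $\mathcal U_s=\{z\in\mathbb C^d:\operatorname{dist}(z,E)<s\}$. For $j<n$, let
$$\Psi_j:\mathcal U_{1/8}\times\{|y|<\tfrac18\}\times\{\|P\|<\tfrac18\}\to\mathbb C^d$$
be holomorphic, with $|\Psi_j|\le\epsilon_j$ and $\sum_{j<n}\epsilon_j\le S:=10^{-4}$. Then
$$Y_0=0,\qquad Y_{j+1}(z)=Y_j(z)+\Psi_j(z,Y_j(z),\nabla Y_j(z))$$
defines holomorphic maps on $\mathcal U_{1/32}$, with $|Y_j|\le S$ and $\|\nabla Y_j\|\le\frac1{16}$ for all $j\le n$.

*Proof.* Put
$$s_j=\frac1{16}-\frac1{32S}\sum_{i<j}\epsilon_i\ge\frac1{32},\qquad\delta_j(z)=s_j-\operatorname{dist}(z,E).$$
We prove by induction that $Y_j$ is holomorphic on $\mathcal U_{s_j}$ and satisfies there
$$|Y_j|\le S,\qquad\|\nabla Y_j\|\le\tfrac1{16},\qquad\|\nabla^2Y_j\|\le\delta_j^{-1/2}.$$
The last norm is that of a bilinear map. The case $j=0$ is clear. Assume the bounds for all $i\le j$, and let $Z_i(z)=\Psi_i(z,Y_i(z),\nabla Y_i(z))$ on $\mathcal U_{s_i}$.

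Each argument of $\Psi_i$ is at distance at least $\frac1{16}$ from the boundary of its domain. Cauchy's inequality and the chain rule give
$$\|\nabla Z_i\|\le16\epsilon_i\max\{1,\|\nabla Y_i\|,\|\nabla^2Y_i\|\}\le16\epsilon_i\delta_i^{-1/2}.$$
Cauchy's inequality on the ball of radius $\delta_i(z)/2$ then gives
$$\|\nabla^2Z_i\|\le16\epsilon_i(\delta_i/2)^{-3/2}\le46\epsilon_i\delta_i^{-3/2}.$$

Since $\epsilon_i=32S(\delta_i-\delta_{i+1})$, on $\mathcal U_{s_{j+1}}$ we have
$$\sum_{i\le j}\epsilon_i\delta_i^{-\alpha}\le32S\int_{\delta_{j+1}}^{1/16}t^{-\alpha}dt\le\begin{cases}16S,&\alpha=1/2,\\64S\,\delta_{j+1}^{-1/2},&\alpha=3/2.\end{cases}$$
Hence $Y_{j+1}=\sum_{i\le j}Z_i$ satisfies
$$|Y_{j+1}|\le S,\qquad\|\nabla Y_{j+1}\|\le256S,\qquad\|\nabla^2Y_{j+1}\|\le2944S\,\delta_{j+1}^{-1/2}.$$
With $S=10^{-4}$, this closes the induction. ∎

The last result justifies Remark 3.

**Proposition 3.** In the setting of Theorem 2, there are $M<\infty$, $c>0$ and smooth densities $\rho^\gamma$ with the following properties. They equal $\rho_0$ outside a fixed ball and converge uniformly to $\rho_0$ as $\gamma\to0$. For all small $\gamma$, one step (6) of size $\gamma$ from $\rho^\gamma$ increases $\mathcal F$ by at least $c$.

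*Proof.* Take a nonzero $\chi\in C_c^\infty(\mathbb B(2a,1))$. By (20), $g_{0,1}>0$ on its support. For small $\gamma$,
$$\rho^\gamma=\rho_0+\gamma^3\partial_1\big(\chi(x)\sin(x_1/\gamma^2)\big)$$
is a positive probability density. Moreover, $\rho^\gamma\to\rho_0$ uniformly and $g_{\rho^\gamma}\to g_0$ in $\mathcal H$. The untruncated update $\phi$ satisfies, uniformly on $\mathbb R^d$,
$$\phi=\mathrm{id}+o(1),\qquad\nabla\phi=\mathrm I_d+\sin(x_1/\gamma^2)\,v\,e_1^\top+o(1),\qquad v:=b\,r_0^b\,\chi\,g_0/\rho_0.$$

Scale $\chi$ so that $|v|\le\frac14$. Then $\phi$ is a diffeomorphism for small $\gamma$, and $\det\nabla\phi=1+v_1\sin(x_1/\gamma^2)+o(1)$. Let $m(x)$ be the average of $(1+v_1(x)\sin t)^b$ over a period in $t$. A change of variables and periodic averaging give
$$H(\phi_\#\rho^\gamma)=\int(\rho^\gamma)^{1-b}(\pi\circ\phi)^b(\det\nabla\phi)^b\,dx\longrightarrow\int\rho_0^{1-b}\pi^b\,m\,dx.$$
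By strict concavity, $m\le1$, with strict inequality wherever $\chi\ne0$. So the limit is smaller than $H(\rho_0)=\lim_{\gamma\to0}H(\rho^\gamma)$.

The density ratios before and after the step are bounded uniformly in $\gamma$. For $M$ large, the truncation is therefore inactive and $\mathcal F=(1-H)/(b(1-b))$ at both densities. The claim follows. ∎
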